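\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\MES}{\mathrm{MES}}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathcal R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Beyond Weak Submodularity:\\ Sharp Guarantees for Mahalanobis-Ensemble Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case approximation ratio of Mahalanobis-Ensemble Decoding
(ME-Decoding), which selects tokens by greedily maximizing
$p_S^\top K_S^{-1}p_S/c^{|S|}$. Assuming that the condition number $\kappa$ of the
similarity matrix $K$ is at most $c$, Xue et al.\ proved that the greedy trajectory is
unimodal and that its peak is at least a fraction $1-e^{-\lambda_{\min}(K)}<0.633$ of the
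optimum. Their kernel has nonnegative entries. For such matrices we show that the exact
ratio under their assumption is $(1+\sqrt{17-8\sqrt2})/4=0.8461\ldots$, and that the exact
threshold for unimodality is $\kappa\le(\sqrt c+\sqrt{c-1})^2$. The ratio remains at least
$1-1/e$ under a condition that lets the condition numbers of submatrices grow
exponentially with their size. Under that condition and the default penalty, some optimal
set has at most two tokens. For the Gaussian kernel with adaptive bandwidth, pairwise
separation of the embeddings alone gives a ratio independent of the pool size and of the
dimension.
\end{abstract}

\section{Introduction}

A language model that generates by sampling usually discards most candidate tokens before
each draw. Standard rules decide what to keep from the token probabilities alone.
ME-Decoding \citep{xue2026} also uses a similarity matrix $K$ built from token embeddings.
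It scores a set of tokens by a Mahalanobis energy, divides by a factor $c>1$ for each token
kept, and adds tokens greedily until the score stops rising.

Two theorems of \citet{xue2026} support this procedure. The first says that stopping early
loses nothing along the greedy path. The second says that the result is at least
$1-e^{-\lambda_{\min}(K)}$ times the optimum. Both assume that the whole matrix has
condition number $\kappa_N\le c$. In the default configuration this asks a
$512\times512$ kernel matrix to have condition number below $1.9$. Even then the guarantee
never exceeds $1-1/e$, although greedy selection is exact when $K=I$. This leads to the
question we study:

\begin{center}
\fbox{\parbox{0.8\textwidth}{\centering\itshape How much conditioning does ME-Decoding
need, and how far from the optimum can it stop?}}
\end{center}

The earlier analysis treats $K$ as an arbitrary correlation matrix. We use the fact that
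both the probabilities and the kernel entries are nonnegative. A token with a negative
coefficient then contributes only at second order in $\kappa_N-1$, and the size penalty
outweighs that contribution. The algorithm itself is unchanged. Our results, compared with
the earlier ones in Table~\ref{tab:compare}, are these.
\begin{itemize}
\item We find the exact condition-number threshold for unimodality. At $c=1.9$ it is
$5.41\ldots$, where the earlier condition allows $1.9$.
\item We find the exact worst-case ratio $0.8461\ldots$ under the earlier assumption, and
prove constant ratios under much weaker assumptions.
\item We bound the size of an optimal set. Under those weaker assumptions and the default
penalty, the exact optimum takes quadratic time.
\item For the adaptive Gaussian kernel we give a guarantee with no spectral assumption.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Guarantees for ME-Decoding. Each of the first three assumptions implies the next
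one among them. The quantity $\Gamma$ is defined in Eq.~\ref{eq:gamma}, and $\lambda$ is the
penalty parameter.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Assumption} & \textbf{\citet{xue2026}} & \textbf{This paper}\\
\midrule
$\kappa_N\le c$ & unimodal; ratio $1-e^{-\lambda_{\min}}$ & ratio $0.8461\ldots$ (sharp)\\
$\kappa_N\le(\sqrt c+\sqrt{c-1})^2$ & -- & unimodal (sharp threshold)\\
$\Gamma=1$ & -- & ratio $1-1/e$; $0.719$ if $\lambda\ge3/4$\\
separated embeddings & -- & ratio independent of $N,d,p$\\
\bottomrule
\end{tabular}
\end{table}

\section{Motivation}

\subsection{Background of ME-Decoding}

Let $\V$ be a pool of $N$ tokens, and let $p$ be a probability vector on $\V$ that is not a
point mass. From distinct unit embeddings $e_i\in\mathbb R^d$, ME-Decoding forms
\begin{equation}\label{eq:kernel}
K_{ij}=\exp\{-(1-e_i^\top e_j)/\epsilon\},\qquad
\epsilon=\tfrac12\sum_{i,j}p_ip_j(1-e_i^\top e_j).
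\end{equation}
For a parameter $\lambda>0$, whose default value is $0.9$, the energy and the score of
$S\subseteq\V$ are
\[
F(S)=p_S^\top K_S^{-1}p_S,\qquad
\MES(S)=\frac{F(S)}{c^{|S|}},\qquad
c=1+\lambda H,\qquad H=1-\sum_ip_i^2 .
\]
The greedy path starts from $S_0=\emptyset$, and $S_{t+1}$ adds to $S_t$ a token that
maximizes $F$. Ties are broken arbitrarily. Write $\MES^g_t=\MES(S_t)$. The algorithm
returns $S_\tau$, where $\tau$ is the first $t$ with $\MES^g_{t+1}\le\MES^g_t$, and $\tau=N$
if there is none. Its approximation ratio is
\[
\R=\MES^g_\tau/\MES^\star,\qquad \MES^\star=\max_{S\subseteq\V}\MES(S).
\]

By an \emph{instance} we mean a triple $(p,K,\lambda)$ in which $K$ is any positive definite
matrix with unit diagonal and nonnegative entries. Every matrix of the form
\eqref{eq:kernel} qualifies.

\subsection{Connection to Subset Selection}

The energy $F$ is the $R^2$ objective of linear regression, and the greedy path is forward
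regression. For a fixed budget $k$, \citet{das2011} proved the ratio $1-e^{-\gamma}$, where
the submodularity ratio $\gamma$ is at least the smallest $2k$-sparse eigenvalue. This extends
the argument of \citet{nemhauser1978}, and it is the result that \citet{xue2026} apply.
\citet{elenberg2018} generalize it to strongly concave objectives, and
\citet{gurumoorthy2019} to nonnegative weights. \citet{zhang2015} give bounds of a similar
form in terms of elemental curvatures. For the different rule that keeps the largest entries
of $p$, the results of \citet{das2011} give the ratio $1/\kappa_N$, which is good near
orthogonality but is about $0.53$ at $\kappa_N=1.9$.

All of these are bounds for a fixed budget. They do not use the way in which the penalty
$c^{|S|}$ restricts the optimal set.

\subsection{From Condition Numbers to Kantorovich Constants}

For $r\ge1$ define
\[
\kappa_r=\max_{1\le|T|\le r}\frac{\lambda_{\max}(K_T)}{\lambda_{\min}(K_T)},\qquad
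\delta_r=\frac{\kappa_r-1}{\kappa_r+1},\qquad
W_r=\frac1{1-\delta_r^2}=\frac{(\kappa_r+1)^2}{4\kappa_r}.
\]
By Wielandt's inequality, $\delta_r$ bounds the cosine between the spans of two disjoint
token sets of total size at most $r$. Such angle bounds have been used for matching pursuit
by \citet{chang2014} and \citet{mukhopadhyay2020}. The Kantorovich constant $W_r$ satisfies
$W_r\le\kappa_r$, and $W_r-1$ is quadratic in $\kappa_r-1$. We will show that negative
coefficients raise the energy of an $r$-token set by a factor of at most $W_r$. We compare
this factor with the penalty through
\begin{equation}\label{eq:gamma}
\Gamma=\max\left\{1,\ \max_{2\le r\le N}\frac{W_r}{\max\{c,\ c^{r-1}/(r-1)\}}\right\}.
\end{equation}
Thus $\kappa_N\le c$ implies $W_N\le c$, which implies $\Gamma=1$. The last condition allows
$\kappa_r$ to grow exponentially in $r$. At $c=1.9$ it allows $\kappa_3=5.4$ and
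$\kappa_{10}=140$.

\section{Theoretical Properties}

The guarantees below are proved in Appendix~\ref{app:proofs}. The instances that show
sharpness are in Section~\ref{sec:instances}. We begin with the stopping rule.

\begin{theorem}[Sharp Threshold for Greedy Unimodality]\label{thm:unimodal}
Suppose that $W_N\le c$, or equivalently that
\[
\kappa_N\le\bigl(\sqrt c+\sqrt{c-1}\bigr)^2 .
\]
If $\MES^g_{t+1}\le\MES^g_t$, then $\MES^g_{s+1}\le\MES^g_s$ for all $t\le s<N$. Hence
$\MES^g_\tau=\max_t\MES^g_t$.

Conversely, for every $c>1$ and $W>c$ there is an instance with penalty $c$ and $W_N\le W$
for which $\MES^g_2\le\MES^g_1$ and $\MES^g_3>\MES^g_2$.
\end{theorem}

As $c\to1$, the admissible value of $\kappa_N-1$ is about $2\sqrt{c-1}$, in place of $c-1$.
Our main theorem concerns the distance from the global optimum.

\begin{theorem}[Sharp Approximation Guarantee]\label{thm:main}
For every instance the following hold.
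\begin{enumerate}
\item[(a)] If $\kappa_N\le c$, then
\[
\R\ \ge\ \alpha_\star:=\frac{1+\sqrt{17-8\sqrt2}}{4}=0.84614\ldots
\]
Equality holds for an instance with $\lambda=0.9$.
\item[(b)] If $\Gamma=1$, then $\R\ge1-1/e$.
\item[(c)] With no assumption, $\R\ge0.31/\Gamma$.
\end{enumerate}
\end{theorem}

Part (a) has the hypothesis of Theorem~3.2 of \citet{xue2026}. Part (b) reaches the largest
value that their bound can take, under a hypothesis that allows $\lambda_{\min}(K)$ to be
exponentially small in $N$. Neither part uses the dependence of $c$ on the entropy $H$. The
next theorem does.

\begin{theorem}[Small Optimal Sets]\label{thm:small}
Suppose that $\Gamma=1$. Then $\MES$ has a maximizer with fewer than $1+2/\lambda$ tokens. If
$\lambda\ge3/4$, it has a maximizer with at most two tokens, and
\begin{equation}\label{eq:curve}
\R\ \ge\ \min\left\{1,\ \max\left\{\frac c2,\ \frac1{1+\delta_3/\sqrt2}\right\}\right\}
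\ \ge\ \frac{7-\sqrt{17}}4>0.719 .
\end{equation}
The first inequality is attained for every $c\in[3/2,2]$ and every value of $\delta_3$ with
$W_3\le c$.
\end{theorem}

For fixed $\lambda$, exact optimization therefore takes polynomial time whenever $\Gamma=1$,
and in particular whenever the earlier theorems apply. At $\lambda=0.9$ it suffices to scan
singletons and pairs, in $O(N^2d)$ operations. The value $3/4$ cannot be lowered: for $K=I$,
$p$ uniform on three tokens and $\lambda<3/4$, the only maximizer is the whole pool.

Finally, for the kernel used in practice we can bound $\Gamma$ through a property of the
embedding table, which needs to be checked only once per model.

\begin{corollary}[Guarantee from Separation Alone]\label{cor:gauss}
For every $g\in(0,1)$ and $\lambda>0$ there is $\alpha(g,\lambda)>0$ with the following
property. If $K$ is given by Eq.~\ref{eq:kernel} and $|e_i^\top e_j|\le g$ for all $i\ne j$,
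then $\R\ge\alpha(g,\lambda)$, for all $N$, $d$ and $p$.
\end{corollary}

\section{Worst-Case Instances}\label{sec:instances}

Unless $\lambda$ is specified, we obtain the desired penalty $c$ by taking $\lambda=(c-1)/H$.
In the first two subsections, energies are measured in units of $p_1^2$.

\subsection{Failure of Unimodality}

Let $s=\min\{1,\sqrt{c-1}\}$, so that $1-1/c<s^2$. Choose $\delta>0$ with
$1-1/c<\delta^2<s^2$ and $1/(1-\delta^2)\le W$. Take $p\propto(1,s,0)$ and
\[
K_{12}=0,\qquad K_{13}=\frac{\delta}{\sqrt{1+s^2}},\qquad K_{23}=\frac{\delta s}{\sqrt{1+s^2}} .
\]
The eigenvalues of $K$ are $1$ and $1\pm\delta$, so $c<W_3\le W$. We have
\[
F(\{1,3\})=\frac{1+s^2}{1+s^2-\delta^2}<F(\{1,2\})=1+s^2\le c,\qquad
F(\{1,2,3\})=(1+s^2)W_3 .
\]
The greedy order is $1,2,3$, and $\MES^g_2\le\MES^g_1$ while $\MES^g_3>\MES^g_2$. This proves
the converse in Theorem~\ref{thm:unimodal}. When $c\le2$ we have $\MES^g_2=\MES^g_1$, so
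stopping also misses the maximum of the path.

\subsection{Tightness of the Ratio}\label{sec:tight}

Let $p$ be uniform on three tokens, and let $K_{12}=K_{13}=a$ and $K_{23}=0$, where
$0\le a\le1/2$. The eigenvalues are $1$ and $1\pm\sqrt2a$, so $\delta_3=\sqrt2a$.
\citet{zhang2015} use this pattern, with $a=1/2$, to show that forward regression can be
suboptimal. Here
\[
F(\{1,2\})=F(\{1,3\})=\frac2{1+a},\qquad F(\{2,3\})=2,\qquad
F(\{1,2,3\})=\frac{3-4a}{1-2a^2}\le\frac3{1+a}.
\]
If $c\ge3/2$ and the path starts at token $1$, it stops after at most two steps. Hence
\[
\R\le\max\{c/2,\ 1/(1+a)\}.
\]
For $c\in[3/2,2]$ we have $\lambda=\frac32(c-1)\ge\frac34$, and $W_3\le c$ implies
$\delta_3/\sqrt2\le1/2$. This proves the sharpness claim in Theorem~\ref{thm:small}.

Now let $\kappa_3=c$, that is, $a=(c-1)/(\sqrt2(c+1))$. The equation $c/2=1/(1+a)$ becomes
\begin{equation}\label{eq:cstar}
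c^2-c-(4-2\sqrt2)=0,
\end{equation}
whose positive root is $c_\star=2\alpha_\star=1.6922\ldots$ At $c=c_\star$ the algorithm
returns $\{1\}$ and $\R\le\alpha_\star$.

To have $\lambda=0.9$, give the three tokens probability $x$ each. Add two tokens of
probability $(1-3x)/2$ that have zero similarity to all others. The equation
$1+0.9H=c_\star$ has a root $x=0.2640\ldots$ The condition number is unchanged. Each new token
has gain below $0.16<c_\star-1$, so the algorithm still returns $\{1\}$. Hence equality holds in
Theorem~\ref{thm:main}(a). The tie in the first step is inessential: raising $p_1$ slightly
at fixed $c$ removes it and leaves $\R$ arbitrarily close to $\alpha_\star$.

Taking instead three tokens with $a=(\sqrt{17}-1)/8$ and $c=2/(1+a)$ gives $W_3=c$ and
$\R\le c/2<0.720$. So the constant in Theorem~\ref{thm:main}(b) cannot be raised to $0.720$.

\subsection{Instances with the Adaptive Gaussian Kernel}\label{sec:gaussex}

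\paragraph{Near-tightness.}
Place three unit vectors in the plane at angles $0,\vartheta,-\vartheta$, where
$\cos\vartheta=11/17$, and let $p$ be uniform. Eq.~\ref{eq:kernel} gives $\epsilon=60/289$,
$K_{12}=K_{13}=a=e^{-1.7}$ and $K_{23}=b=e^{-5.6}$. The extreme eigenvalues are
$1+b/2\pm\sqrt{2a^2+b^2/4}$, so $\kappa_3<1.696$. Take $c=1.696$. Since $2/(1+a)<c$, the path
that starts at token $1$ stops there, and $\R\le c(1+b)/2<0.852$. Restricting
Theorem~\ref{thm:main}(a) to kernels of the form \eqref{eq:kernel} can therefore improve its
constant by less than $0.006$.

\paragraph{Separation is needed.}
Let $p=(0.9,0.1,0)$ and $\lambda=0.9$, and let $e_1$ be orthogonal to $e_2$ and $e_3$. The
algorithm returns $\{1\}$. As $e_3\to e_2$, we have $F(\{2,3\})=0.01/(1-K_{23}^2)\to\infty$,
so $\R\to0$. The constant in Corollary~\ref{cor:gauss} must depend on $g$.

\section{Conclusion}

For nonnegative kernels, the quantity to compare with the size penalty is the Kantorovich
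constant. It gives the exact threshold for early stopping, and it reduces the global
problem to small sets with positive coefficients. Comparing the greedy path with these sets
gives the exact ratio $0.8461\ldots$ under the original assumption, and constant ratios well
beyond it.

\section*{Limitations}

Sharpness refers to the class of nonnegative correlation matrices, with $\lambda$ free unless
stated. For kernels of the exact form \eqref{eq:kernel}, we locate the constant of
Theorem~\ref{thm:main}(a) only within $[0.846,0.852]$, and the unimodality threshold may be
larger. The best constant in Theorem~\ref{thm:main}(b) lies in $[0.632,0.720]$ and remains
open. We have not optimized the constant in Corollary~\ref{cor:gauss}, and we have not
measured $\Gamma$ on language models. All results concern the selection objective and make no
claim about the quality of generated text.

\appendix
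\section{Proofs of Theoretical Results}\label{app:proofs}

Choose linearly independent unit vectors $x_i$ with Gram matrix $K$, and a vector $y$ with
$\langle y,x_i\rangle=p_i$. Let $P_S$ be the orthogonal projection onto
$\operatorname{span}\{x_i:i\in S\}$, and let $Q_S=I-P_S$. Write $S+j$ for $S\cup\{j\}$. Then
$F(S)=\|P_Sy\|^2$, and for $j\notin S$,
\[
F(S+j)-F(S)=\zeta_j(S)^2,\qquad \zeta_j(S)=\frac{\langle y,Q_Sx_j\rangle}{\|Q_Sx_j\|}.
\]

Wielandt's inequality \citep[Theorem 7.4.34]{horn1985} states that if $B$ is positive definite
with condition number $\kappa$ and $u^\top v=0$, then
$|u^\top Bv|\le\frac{\kappa-1}{\kappa+1}(u^\top Bu)^{1/2}(v^\top Bv)^{1/2}$. Let $S$ and $A$ be
disjoint with $|S|+|A|\le r$, and let $f\in\operatorname{span}\{x_j:j\in A\}$. Applied to the
coefficient vectors of $f$ and $P_Sf$, the inequality gives
\begin{equation}\label{eq:wielandt}
\|P_Sf\|\le\delta_r\|f\|,\qquad \|f\|^2\le W_r\|Q_Sf\|^2 .
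\end{equation}
Since $K$ has unit diagonal and nonnegative entries, we also have
\begin{equation}\label{eq:positive}
w^\top Kw\ge\|w\|^2\qquad\text{for all }w\ge0 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:unimodal}}]
Write $\delta=\delta_N$ and $W=W_N\le c$. We first bound gains with a negative sign. Suppose
that $\zeta_j(T)\le0$, and let $a=\|P_Tx_j\|\le\delta$. Since $p_j\ge0$,
\[
0\le-\langle y,Q_Tx_j\rangle=\langle P_Ty,x_j\rangle-p_j\le a\sqrt{F(T)} .
\]
Therefore
\begin{equation}\label{eq:negative}
\zeta_j(T)^2\le\frac{a^2}{1-a^2}F(T),\qquad\text{or equivalently}\qquad
\zeta_j(T)^2\le a^2F(T+j).
\end{equation}

Let $S=S_t$ and $S_{t+1}=S+i$, and suppose that $F(S+i)\le cF(S)$. Fix $j\notin S+i$ and put
$\zeta'=\zeta_j(S+i)$. By induction on $t$, it suffices to prove
\begin{equation}\label{eq:goal}
\zeta'^2\le(c-1)F(S+i).
\end{equation}
Let $\zeta_i=\zeta_i(S)$ and $\zeta_j=\zeta_j(S)$, and let $\rho$ be the cosine between
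$Q_Sx_i$ and $Q_Sx_j$. As in \citet{xue2026}, we start from
\[
\zeta'=\frac{\zeta_j-\rho\zeta_i}{\sqrt{1-\rho^2}},\qquad |\zeta_j|\le|\zeta_i| .
\]

\emph{Case 1: $\zeta'\le0$.} By \eqref{eq:negative}, $\zeta'^2\le(W-1)F(S+i)$, which gives
\eqref{eq:goal}.

\emph{Case 2: $\zeta'>0$ and $\zeta_i\ge0$.} Then $\zeta'^2\le\zeta_i^2(1-\rho)/(1+\rho)$. Let
$f_\pm=x_i/\|Q_Sx_i\|\pm x_j/\|Q_Sx_j\|$. As $K_{ij}\ge0$, we have $\|f_-\|\le\|f_+\|$. By
\eqref{eq:wielandt},
\[
2(1-\rho)=\|Q_Sf_-\|^2\le\|f_+\|^2\le W\|Q_Sf_+\|^2=2W(1+\rho).
\]
So $\zeta'^2\le c\zeta_i^2$. The assumption $F(S+i)\le cF(S)$ says that
$\zeta_i^2\le(1-1/c)F(S+i)$, and \eqref{eq:goal} follows.

\emph{Case 3: $\zeta'>0$ and $\zeta_i<0$.} Let $a=\|P_Sx_i\|$. By \eqref{eq:negative},
\[
\zeta'^2\le\zeta_i^2\,\frac{1+\rho}{1-\rho}\le a^2\,\frac{1+\rho}{1-\rho}\,F(S+i).
\]
By \eqref{eq:wielandt}, $(1-a^2)(1-\rho^2)=\|Q_{S+j}x_i\|^2\ge1-\delta^2$, so
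$a^2\le(\delta^2-\rho^2)/(1-\rho^2)$. Hence
\[
a^2\,\frac{1+\rho}{1-\rho}\le\frac{\delta^2-\rho^2}{(1-\rho)^2}\le\frac{\delta^2}{1-\delta^2}
=W-1 .
\]
The second inequality holds because
$\delta^2(1-\rho)^2-(1-\delta^2)(\delta^2-\rho^2)=(\rho-\delta^2)^2$. This proves
\eqref{eq:goal}.
\end{proof}

For the approximation bounds we first replace the optimum by a set with positive
coefficients. Consider the constrained energy used by \citet{gurumoorthy2019},
\[
F_+(S)=\max\{2p^\top w-w^\top Kw:\ w\ge0,\ \operatorname{supp}w\subseteq S\}.
\]
Let $M=\max_SF_+(S)/c^{|S|}$ and $p_{\max}=\max_ip_i$, so that $M\ge p_{\max}^2/c$. From now
on, $O$ is a set of least cardinality attaining $M$, $k=|O|$, and $w$ attains $F_+(O)$.

\begin{lemma}[Reduction to Positive Coefficients]\label{lem:reduce}
The following hold.
\begin{enumerate}
\item[(i)] $K_Ow_O=p_O$, and $F_+(O)=F(O)=p^\top w=w^\top Kw$.
\item[(ii)] $w_j^2>(1-1/c)F(O)$ for all $j\in O$, and $k(1-1/c)<1$.
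\item[(iii)] $M\le\MES^\star\le\Gamma M$.
\item[(iv)] If $\Gamma=1$, then $W_{2k-1}\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $w_j=0$ for some $j\in O$, removing $j$ would increase $F_+(O)/c^{|O|}$. So $w$ is an
interior maximizer, and (i) follows from the first-order condition.

(ii) We delete one coefficient, as in \citet{das2011}. Setting $w_j$ to zero lowers the
quadratic objective by exactly $w_j^2$. By the minimality of $O$,
\[
F(O)-w_j^2\le F_+(O\setminus\{j\})<F(O)/c .
\]
Summing over $j$ and using $\|w\|^2\le F(O)$, from \eqref{eq:positive}, gives $k(1-1/c)<1$.

(iii) By (i), $M=\MES(O)\le\MES^\star$. Now take any $S$, and let $r=|S|$ and
$\omega=K_S^{-1}p_S$, extended by zeros. If $\omega\ge0$, then $F(S)=F_+(S)$ and
$\MES(S)\le M$. Otherwise $r\ge2$, and the positive part $\omega^+$ has a support $T$ with
$|T|\le r-1$. Let $f=\sum_j\omega_j^+x_j$. By \eqref{eq:wielandt},
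$\omega^\top K\omega\ge\|Q_{S\setminus T}f\|^2\ge\|f\|^2/W_r$. As $p\ge0$,
\[
F(S)=2p^\top\omega-\omega^\top K\omega\le2p^\top\omega^+-\|f\|^2/W_r\le W_rF_+(T),
\]
where the last step evaluates the objective of $F_+(T)$ at $\omega^+/W_r$. By definition,
$F_+(T)\le c^{r-1}M$. By \eqref{eq:positive}, also
$F_+(T)\le\|p_T\|^2\le(r-1)p_{\max}^2\le(r-1)cM$. Hence
\[
\MES(S)\le W_r\min\{1/c,\ (r-1)/c^{r-1}\}\,M\le\Gamma M .
\]

(iv) The case $k=1$ is trivial. For $k\ge2$ it suffices to show that $c^{r-2}\le r-1$ for
$2\le r\le2k-1$. This is an equality at $r=2$, so by convexity in $r$ we need only check
$r=2k-1$. By (ii), $c^{2k-3}<(k/(k-1))^{2k-3}$. The right side equals $2$, $27/8$ and
$1024/243$ for $k=2,3,4$, and it is always below $e^2<8$. So it is at most $2k-2$.
\end{proof}

If $k=1$, the first greedy step already has score $M$, and $\R\ge1/\Gamma$. We therefore
assume $k\ge2$ until the end of the proof of Theorem~\ref{thm:main}.

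\paragraph{The padded path.}
The algorithm may stop before step $k$, and we do not wish to assume unimodality. So we define
sets $T_0\subset\dots\subset T_k$ as follows. For $t\le\min\{\tau,k\}$, let $T_t=S_t$. If
$\tau<k$, each later step adds an auxiliary token. Its vector is a new unit direction,
orthogonal to all other token vectors, in which we give $y$ the coordinate
$\sqrt{(c-1)F(S_\tau)}$.

Auxiliary tokens do not change the gains of real tokens, and at $S_\tau$ these gains are at
most $(c-1)F(S_\tau)$ by the stopping rule. So every step of the padded path gains at least as
much as any element of $O$ would. Moreover, $F(T_t)/c^t\le\MES^g_\tau$ for every $t$. For
$t\le\tau$ this holds because the score increases until time $\tau$. For $t>\tau$ it follows
from $1+(t-\tau)(c-1)\le c^{t-\tau}$.

Rescale $y$ and $w$, keeping $c$ fixed, so that $F(O)=1$. Write $F_t=F(T_t)$, $P_t=P_{T_t}$ and
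$Q_t=I-P_t$. Lemma~\ref{lem:reduce}(iii) gives
\begin{equation}\label{eq:ratio}
\R\ge c^{k-t}F_t/\Gamma\qquad(1\le t\le k).
\end{equation}
Let $u_1,\dots,u_k$ be the Gram--Schmidt vectors of the path, with signs chosen so that
$z_t=\langle y,u_t\rangle\ge0$. Thus $F_t=z_1^2+\dots+z_t^2$. Put $v=\sum_{j\in O}w_jx_j$, so
that $\|v\|=\langle y,v\rangle=1$. For $0\le t<k$ define
\[
n_t=|O\setminus T_t|\ge k-t,\qquad v_t=\sum_{j\in O\setminus T_t}w_jx_j,\qquad
G_t=\langle y,Q_tv\rangle,\qquad E_t=\frac{G_t^2}{\|Q_tv\|^2}.
\]
Note that $Q_tv=Q_tv_t\ne0$. The sum $F_t+E_t$ is the squared norm of the projection of $y$
onto the span of $u_1,\dots,u_t,v$. Hence
\begin{equation}\label{eq:monotone}
1=F_0+E_0\le F_1+E_1\le\dots\le F_{k-1}+E_{k-1}.
\end{equation}
Let $\delta$ be any number in $[\delta_{2k-1},1)$. Auxiliary tokens do not affect $P_tv_t$, so
\eqref{eq:wielandt} gives
\begin{equation}\label{eq:budget}
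\|P_tv_t\|\le\delta\|v_t\|\qquad(0\le t<k).
\end{equation}

\begin{lemma}[One-Step Gains]\label{lem:step}
For $0\le t<k$,
\[
\text{(i) } z_{t+1}^2\ge\frac{G_t^2}{k-\|P_tv\|^2},\qquad
\text{(ii) } z_{t+1}^2\ge\frac{G_t^2}{n_t\|v_t\|^2},\qquad
\text{(iii) } z_{t+1}^2\ge\frac{1-\delta^2}{n_t}(1-F_t).
\]
\end{lemma}

\begin{proof}
For $j\in O$ we have $|\langle y,Q_tx_j\rangle|\le z_{t+1}\|Q_tx_j\|$. So
$|G_t|\le z_{t+1}\Lambda$, where $\Lambda=\sum_{j\in O}w_j\|Q_tx_j\|$. Two applications of
Cauchy--Schwarz give
\[
\Lambda^2\le\|w\|^2\Bigl(k-\sum_{j\in O}\|P_tx_j\|^2\Bigr)\le k\|w\|^2-\|P_tv\|^2 .
\]
By \eqref{eq:positive}, $\|w\|\le1$, which proves (i). Only $j\notin T_t$ contribute to
$\Lambda$, so $\Lambda^2\le n_t\sum_{j\in O\setminus T_t}w_j^2\le n_t\|v_t\|^2$, again by
\eqref{eq:positive}. This proves (ii). Finally, \eqref{eq:budget} and \eqref{eq:monotone} give
$G_t^2/\|v_t\|^2\ge(1-\delta^2)E_t\ge(1-\delta^2)(1-F_t)$, so (ii) implies (iii).
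\end{proof}

The bound \eqref{eq:budget} limits the total correlation of $v_t$ with all chosen directions.
The next two lemmas share this total among several steps.

\begin{lemma}[Cumulative Gain]\label{lem:prefix}
Let $1\le t\le k$ and $\sigma_t=\sum_{i=1}^{t-1}i^2$. If $\|P_{t-1}v\|\le\beta$, then
\[
\frac1{F_t}\le\frac kt+\frac{2\beta\sqrt{k\sigma_t}+(t-1)(t-2)\beta^2}{t^2}.
\]
One may always take $\beta=1$, and one may take $\beta=\delta$ if $T_{t-1}\cap O=\emptyset$. In
particular, $F_1\ge1/k$.
\end{lemma}

\begin{proof}
Let $b_s=|\langle v,u_s\rangle|$ and $B_s=\sum_{r\le s}b_r^2=\|P_sv\|^2$. By
Lemma~\ref{lem:step}(i),
\[
1-\sum_{r<s}z_rb_r\le G_{s-1}\le z_s\sqrt{k-B_{s-1}} .
\]
Summing over $s\le t$ gives $t\le\sum_{s\le t}z_s\xi_s$, where
$\xi_s=\sqrt{k-B_{s-1}}+(t-s)b_s$. Hence $t^2\le F_t\sum_s\xi_s^2$. Since
$\sum_{s\le t}B_{s-1}=\sum_{s<t}(t-s)b_s^2$,
\begin{align*}
\sum_{s\le t}\xi_s^2
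&\le tk+2\sqrt k\sum_{s<t}(t-s)b_s+\sum_{s<t}(t-s)(t-s-1)b_s^2\\
&\le tk+2\beta\sqrt{k\sigma_t}+(t-1)(t-2)\beta^2 .
\end{align*}
The two choices of $\beta$ come from $\|v\|=1$ and from \eqref{eq:budget}.
\end{proof}

For the sharp constant we must also handle paths that pick elements of $O$. As in curvature
arguments \citep{conforti1984}, we treat those steps separately. The losses are governed by
the absolute constants
\[
L_0=0,\qquad L_m=\max_{0\le j<m}\,(Z_{m,j}+L_{m-j-1}),
\]
where
\[
Z_{m,0}=\frac{\min\{m,3\}}5,\qquad
Z_{m,j}=2\Bigl(\frac1m\sum_{i=1}^j(m-i)^2\Bigr)^{1/2}\quad(1\le j<m).
\]

\begin{lemma}[Size of the Loss Constants]\label{lem:constants}
We have $L_3\le2.582$, $L_4\le4.415$, and $L_m\le q(m):=(m^2+2)/4$ for all $m\ge0$.
\end{lemma}

\begin{proof}
For $m\le5$ the values of $Z_{m,j}+L_{m-j-1}$, rounded up, are as follows.
\[
\begin{array}{c|ccccc|c}
m&j=0&j=1&j=2&j=3&j=4&q(m)\\\hline
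1&0.200&&&&&0.75\\
2&0.600&1.415&&&&1.50\\
3&2.015&2.510&2.582&&&2.75\\
4&3.182&4.415&3.806&3.742&&4.50\\
5&5.015&6.160&5.887&5.017&4.899&6.75
\end{array}
\]
For $m\ge6$ we use induction. Put $\ell=m-(j+1)/2\ge3$. Then
$q(m)-q(m-j-1)=(j+1)\ell/2$, and we must show that this is at least $Z_{m,j}$. That is clear
for $j=0$. For $j\ge1$ we have $Z_{m,j}^2\le4\sum_{i=1}^j(m-i)=4j\ell$, so it suffices that
$\ell\ge16j/(j+1)^2$. If $j\le2$, the right side is at most $4$ and $\ell\ge4.5$. If $j\ge3$,
the right side is at most $3$.
\end{proof}

\begin{lemma}[Gain Along an Arbitrary Path]\label{lem:block}
Suppose that $k\ge3$ and $0<\delta\le1/(2k-1)$. If $t\ge0$, $m\ge1$ and $t+m\le k$, then
\[
F_{t+m}-F_t\ge(m-\delta L_m)\,E_t/n_t .
\]
In particular, $F_m\ge(m-\delta L_m)/k$.
\end{lemma}

\begin{proof}
We use strong induction on $m$. Write $n=n_t\ge m$. Let $j$ be the largest integer in
$[0,m-1]$ such that steps $t+1,\dots,t+j$ add no element of $O$. For $0\le i\le j$ we then have
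$v_{t+i}=v_t$ and $n_{t+i}=n$. Define
\[
\mu_i=\frac{G_{t+i}^2}{n\|v_t\|^2}\quad(0\le i\le j),\qquad
a=\frac{\|P_tv_t\|}{\|v_t\|},\qquad
h_i=\frac{|\langle v_t,u_{t+i}\rangle|}{\|v_t\|}\quad(1\le i\le j).
\]
Lemma~\ref{lem:step}(ii), and \eqref{eq:budget} at time $t+j$, give
\[
z_{t+i+1}^2\ge\mu_i,\qquad a^2+\sum_{i=1}^jh_i^2\le\delta^2 .
\]
Let $\theta_i=(m-i)h_i/\sqrt m$, so that $\theta_i\le(k-1)\delta<1/2$. Define
\[
f_j=m-j-\delta L_{m-j-1},\qquad f_{i-1}=f_i+1-2\theta_i\quad(1\le i\le j).
\]
Lemma~\ref{lem:constants} and $L_0=0$ give $\delta L_r\le r$ for $0\le r\le k$. Hence
$1\le f_i\le m-i$ for all $i$. We prove by descending induction on $i$ that
\begin{equation}\label{eq:claim}
F_{t+m}-F_{t+i}\ge f_i\mu_i .
\end{equation}

Let $i=j$ and $z=z_{t+j+1}$. If $j=m-1$, then $f_j=1$ and \eqref{eq:claim} says $z^2\ge\mu_j$.
Otherwise step $t+j+1$ adds an element of $O$, so $n_{t+j+1}=n-1\ge1$. By
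\eqref{eq:monotone}, $E_{t+j+1}\ge E_{t+j}-z^2\ge n\mu_j-z^2$. The lemma for $m-j-1$ steps now
gives
\[
F_{t+m}-F_{t+j}\ge z^2+\frac{f_j-1}{n-1}\,(n\mu_j-z^2)\ge f_j\mu_j ,
\]
where we used $0\le f_j-1\le n-1$ and $z^2\ge\mu_j$.

Next assume \eqref{eq:claim} for some $i\ge1$, and let $z=z_{t+i}\ge\sqrt{\mu_{i-1}}$. Squaring
$G_{t+i}=G_{t+i-1}-z\langle v_t,u_{t+i}\rangle$ gives
$\mu_i\ge\mu_{i-1}-2z\sqrt{\mu_{i-1}}\,h_i/\sqrt n$. Since $f_ih_i/\sqrt n\le\theta_i<1/2$,
\[
F_{t+m}-F_{t+i-1}\ge z^2+f_i\mu_i\ge z^2-2\theta_iz\sqrt{\mu_{i-1}}+f_i\mu_{i-1}
\ge f_{i-1}\mu_{i-1}.
\]
This proves \eqref{eq:claim}.

As $\mu_0=(1-a^2)E_t/n$ and $f_0\le m$, the case $i=0$ yields
\[
F_{t+m}-F_t\ge\Bigl(m-\delta L_{m-j-1}-2\sum_{i=1}^j\theta_i-ma^2\Bigr)\frac{E_t}n .
\]
It remains to show that $2\sum_i\theta_i+ma^2\le\delta Z_{m,j}$. Our assumptions give
$m\delta\le\min\{m,3\}/5$, which settles $j=0$. For $j\ge1$, Cauchy--Schwarz gives
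\[
2\sum_i\theta_i\le Z_{m,j}\sqrt{\delta^2-a^2}\le\delta Z_{m,j}-\frac{Z_{m,j}}{2\delta}\,a^2 ,
\]
and $Z_{m,j}\ge2(m-1)/\sqrt m\ge\sqrt2>2m\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We first record a bound for $k=2$. If $T_1\subseteq O$, then $F_2\ge F(O)=1$. Otherwise
Lemma~\ref{lem:prefix} gives $1/F_2\le1+\delta/\sqrt2$. With $F_1\ge1/2$ and
\eqref{eq:ratio}, we obtain
\begin{equation}\label{eq:pair}
\R\ge\max\left\{\frac c2,\ \frac1{1+\delta/\sqrt2}\right\}
\qquad\text{if }k=2\text{ and }\Gamma=1 .
\end{equation}

\emph{Part (a).} Here $\Gamma=1$, and we may take $\delta=(c-1)/(c+1)$. By
Lemma~\ref{lem:reduce}(ii), $c<k/(k-1)$, so $\delta<1/(2k-1)$.

If $k=2$, the first term in \eqref{eq:pair} increases with $c$ and the second decreases. By
\eqref{eq:cstar}, both equal $\alpha_\star$ at $c=c_\star$. So $\R\ge\alpha_\star$.

If $k=3$ and $c\le1.42$, then $\delta<0.174$, and Lemma~\ref{lem:block} gives
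$\R\ge F_3\ge1-2.582\,\delta/3>0.85$. Suppose that $k=3$ and $c>1.42$, and recall that
$\delta<1/5$. If $T_1\cap O=\emptyset$, Lemma~\ref{lem:prefix} gives
$F_2\ge\frac23(1+\delta/\sqrt3)^{-1}>0.597$. Otherwise Lemma~\ref{lem:step}(iii) and
$F_1\ge1/3$ give $F_2\ge F_1+0.48(1-F_1)>0.65$. In both cases $\R\ge cF_2>0.847$.

If $k=4$ and $c\le1.3$, then $\delta<0.131$ and $\R\ge F_4\ge1-4.415\,\delta/4>0.85$. If $k=4$
and $c>1.3$, then $\delta<1/7$ gives $\R\ge cF_3\ge1.3\,(3-2.582/7)/4>0.85$.

If $k\ge5$, then
\[
\R\ge F_k\ge1-\frac{k^2+2}{4k(2k-1)}\ge0.85 ,
\]
where the last inequality is equivalent to $(k-5)(k+2)\ge0$. So $\R\ge\alpha_\star$ in every
case. Equality was shown in Section~\ref{sec:tight}.

\emph{Part (b).} By Lemma~\ref{lem:reduce}(ii) and (iv), $\delta_{2k-1}^2\le1-1/c<1/k$. So we
may take $\delta=1/\sqrt k$. We show by induction that $F_t\ge1-e^{-t/k}$ for $0\le t\le k$.
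By \eqref{eq:ratio}, this proves (b). The case $t=0$ is trivial.

If $T_{t-1}$ meets $O$, then $n_{t-1}\le k-1$, and Lemma~\ref{lem:step}(iii) gives
$z_t^2\ge(1-F_{t-1})/k$ (trivially so if $F_{t-1}>1$). Hence
$1-F_t\le(1-1/k)(1-F_{t-1})\le e^{-t/k}$.

Otherwise let $x=t/k\le1$. Lemma~\ref{lem:prefix} gives
\[
\frac1{F_t}\le\frac1x+\frac{2\sqrt{\sigma_t}}{t^2}+\frac{(t-1)(t-2)}{t^3}\,x
\le\frac1x+\frac12+0.08\,x .
\]
To check the last step for $t\le3$, note that $2\sqrt{\sigma_t}/t^2$ equals $0$, $1/2$ or
$2\sqrt5/9$, and that $(t-1)(t-2)/t^3\le2/27$. For $t\ge4$, the quantity
$\sigma_t/t^4=(t-1)(2t-1)/(6t^3)$ is decreasing, so $2\sqrt{\sigma_t}/t^2\le\sqrt{14}/8<0.47$.
Also $(t-1)(t-2)/t^3\le0.1$, because $t^3-10(t-1)(t-2)=t(t-5)^2+5(t-4)$. It remains to note
that $0.47+0.1x\le0.5+0.08x$.

On the other hand, the partial fraction expansion of $\coth$ gives, for $0<x\le1$,
\[
\frac1{1-e^{-x}}=\frac1x+\frac12+\sum_{n\ge1}\frac{2x}{x^2+4\pi^2n^2}
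\ge\frac1x+\frac12+\frac{\pi^2x}{3(1+4\pi^2)}\ge\frac1x+\frac12+0.08\,x .
\]
Hence $F_t\ge1-e^{-x}$.

\emph{Part (c).} Apply Lemma~\ref{lem:prefix} with $t=k$ and $\beta=1$. Since
$\sigma_k\le k^3/3$, we get $1/F_k\le2+2/\sqrt3$, so $F_k>0.31$. Now use \eqref{eq:ratio}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:small}}]
We return to the original scaling of $p$. By Lemma~\ref{lem:reduce}(iii), $O$ maximizes $\MES$.
Suppose that $k\ge2$, and put $\eta=\sqrt{1-1/c}$ and $\Phi=\sqrt{F(O)}$. By
Lemma~\ref{lem:reduce}(i) and (ii), $p_j\ge w_j>\eta\Phi$ for $j\in O$, and $c-1<1/(k-1)$. Also
$H\ge1-p_{\max}$. Write $p(O)=\sum_{j\in O}p_j$, and fix a token of probability $p_{\max}$.

Suppose that this token lies in $O$. Since $\Phi^2=p^\top w>\eta\Phi\,p(O)$, each $j\in O$
satisfies $p_j>\eta\Phi>\eta^2p(O)$. Hence $H\ge1-p_{\max}/p(O)>(k-1)\eta^2$, and
\[
\lambda=\frac{c-1}H<\frac c{k-1}<\frac k{(k-1)^2}.
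\]
Suppose that it does not lie in $O$. Since $p_{\max}^2/c\le M\le\Phi^2/c^2$, we have
$1-p_{\max}\ge p(O)>k\eta\Phi\ge k\sqrt{c-1}\,p_{\max}$. Hence $1/H<1+1/(k\sqrt{c-1})$, and
\[
\lambda<c-1+\frac{\sqrt{c-1}}k<\frac1{k-1}+\frac1{k\sqrt{k-1}} .
\]
Both bounds are at most $2/(k-1)$, and both are at most $3/4$ when $k\ge3$. This proves the two
claims about $k$.

Let $\lambda\ge3/4$. If $k=1$, then $\R=1$. If $k=2$, apply \eqref{eq:pair} with
$\delta=\delta_3$. This gives the first inequality in \eqref{eq:curve}. The second is trivial
for $c\ge2$. For $c<2$, the condition $\Gamma=1$ implies $W_3\le c$, that is,
$\delta_3^2\le1-1/c$. The increasing function $c/2$ and the decreasing function
$(1+\sqrt{(c-1)/(2c)})^{-1}$ meet at $c=(7-\sqrt{17})/2$, which gives the second inequality.
Sharpness was shown in Section~\ref{sec:tight}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:gauss}}]
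By Theorem~\ref{thm:main}(c) and $W_r\le\kappa_r$, it suffices to bound
$\kappa_r\min\{1,(r-1)/c^{r-1}\}$ in terms of $g$ and $\lambda$, uniformly in $r\ge2$. The
bandwidth satisfies $\epsilon=\frac12(1-\|\sum_ip_ie_i\|^2)\le\frac12$ and
$\epsilon\le\sum_{i\ne j}p_ip_j=H$. So $\nu=1/\epsilon$ satisfies $\nu\ge2$ and
$c\ge1+\lambda/\nu$.

We estimate $\kappa_r$ by the standard combination of Hadamard powers and Gershgorin's theorem
\citep[see, e.g.,][]{nguyen2020}. Let $B_{ij}=e_i^\top e_j$, and let $X$ be Poisson with mean
$\nu$. Then $K=\mathbb E\,B^{\circ X}$, and every Hadamard power $B^{\circ n}$ is positive
semidefinite. Put $s_r=\lceil\ln(2r)/\ln(1/g)\rceil$. If $|T|\le r$ and $n\ge s_r$, Gershgorin's
theorem gives $B_T^{\circ n}\succeq I/2$. It also gives
$\lambda_{\max}(K_T)\le1+re^{-(1-g)\nu}$. Therefore
\[
\kappa_r\le\frac{2\,(1+re^{-(1-g)\nu})}{\Pr[X\ge s_r]} .
\]
As $\nu\ge2$ and the Poisson tail increases with the mean, $\Pr[X\ge s]\ge e^{-2}/s!$ for every
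integer $s\ge0$.

Suppose that $r\le\nu^2$. The numerator is then bounded in terms of $g$. There is
$\nu_0(g)\ge8$ such that $s_r\le\nu/2$ whenever $\nu\ge\nu_0$, and in that case Chebyshev's
inequality gives $\Pr[X\ge s_r]\ge1/2$. If $\nu<\nu_0$, then $s_r$ is bounded in terms of $g$.
In both cases $\kappa_r$ is bounded in terms of $g$.

Suppose that $r>\nu^2$. Then $c\ge1+\lambda/\sqrt r$, so
\[
\kappa_r\,\frac{r-1}{c^{r-1}}\le2e^2r^2\,s_r!\,\bigl(1+\lambda/\sqrt r\bigr)^{-(r-1)} .
\]
The right side depends only on $r$, $g$ and $\lambda$. It tends to zero as $r\to\infty$, because
$\ln s_r!=O(\log r\,\log\log r)$ while $(r-1)\ln(1+\lambda/\sqrt r)\sim\lambda\sqrt r$. So it is
bounded uniformly in $r$.
\end{proof}

\end{document}
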